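\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\gam}{\gamma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calG}{\mathcal{G}}

\title{Minimizing Lifetime Poverty\\ When the Poverty Function Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individual with an exponential lifetime invests without constraints in a Black--Scholes market. Her advisor wants to keep her expected lifetime poverty, with a penalty for ruin, within a factor $R$ of its minimum, but knows neither her poverty function nor the penalty. For Lipschitz, non-decreasing consumption, we show that $R$ can be bounded over all initial wealth levels if and only if consumption in excess of income and interest stays positive and grows linearly in wealth. Under constant consumption, the least $R$ has order $N$, $N/\ln^2 N$, or a smaller power of $N$, according as the hazard rate plus the squared Sharpe ratio is above, equal to, or below twice the riskless rate. Here $N$ is the shortfall from the safe level at ruin, divided by the initial shortfall. In this case we also find the leading constant at the threshold, and the exact worst-case exponent for $k$ given poverty lines. Under proportional consumption, we find the least factor valid for all initial wealth levels and show that minimizing the probability of ruin attains it.
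\end{abstract}

\section{Introduction}

In \emph{On the Measurement of Poverty} \cite{At}, Atkinson starts from the fact that people disagree about where the poverty line lies and about how to weigh shortfalls from it. He looks for conclusions that survive the disagreement, as do Foster and Shorrocks \cite{FS}. We ask whether investment advice can survive it. Is there one strategy that nearly minimizes an individual's lifetime poverty, however she measures it?

We work in the model of Cohen and Young \cite{CY}. The individual pays a running cost $l(\cdot)$, a non-increasing function of her wealth, and a penalty $\rho$ if she is ruined. Cohen and Young solve this problem when $l$ has one step and consumption is constant or proportional to wealth. They find that, above the poverty line, the optimal strategy does not depend on $l$ or $\rho$. It is the strategy $\pi^0$ that minimizes the probability of lifetime ruin \cite{Yo}. For non-increasing costs of lifetime \emph{minimum} wealth, Bayraktar and Young \cite{BY07} prove more: $\pi^0$ is optimal at every wealth level for every such cost. We determine how much of this universality is possible for running costs.

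Let $R(w)$ be the least factor by which a single strategy, started from wealth $w$, can approximate the minimum cost for all pairs $(l,\rho)$.\footnote{Approximating a whole cone of objectives with one solution is a familiar goal in algorithm design; see Goel and Meyerson \cite{GM}.} We bound $R(w)$ from both sides for Lipschitz, non-decreasing consumption. The lower bound applies to all admissible strategies, and constant consumption shows that its order cannot be improved. Indeed, for constant consumption,
\[
R(w)\asymp
\begin{cases}
N, & \la+2m>2r,\\
N/\ln^2(2N), & \la+2m=2r,\\
N^{p-1}, & \la+2m<2r,
\end{cases}
\qquad N=\frac{w_s-a}{w_s-w}.
\]
Here $a$ is the ruin level, $w_s$ the safe level, $\la$ the hazard rate, $r$ the riskless rate, $2m$ the squared Sharpe ratio, and $N^{-p}$ the minimum probability of ruin. A power of $N$ is lost even within the one-step family of \cite{CY}, with the poverty line known to equal $w$ and only the ratio of the two penalties unknown. Under proportional consumption, in contrast, $\sup_w R(w)$ is finite. We compute it and show that $\pi^0$ achieves it.

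The closest earlier result is due to Bayraktar and Young \cite{BY10}. Under constant consumption, they show that the minimum expected time below a fixed level tends to zero as $a\to-\infty$, while optimal leverage grows without bound. It follows that the particular strategy $\pi^0$ has no bounded guarantee there, but other strategies are not ruled out. That paper, like \cite{CY} and the related work on time spent in drawdown,\footnote{See Angoshtari et al.\ \cite{ABY} and, recently, Sekine and Wunsch \cite{SW}.} optimizes one criterion at a time. We know of no earlier bound on the best strategy for all criteria at once.

Section \ref{sec:model} sets up the problem and gives a verification lemma. Section \ref{sec:general} contains the bounds for general consumption. Section \ref{sec:special} contains the sharp results for constant and proportional consumption, and Section \ref{sec:end} closes with some comments.

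\section{The model}\label{sec:model}

We define $R(w)$ and express it in terms of single poverty lines in Section \ref{sec:problem}. Our tool for lower bounds is in Section \ref{sec:verif}.

\subsection{Background and statement of problem}\label{sec:problem}

The riskless rate is $r>0$. The risky asset has drift $\mu>r$ and volatility $\sigma>0$ and is driven by a Brownian motion $B$. Put $m=\frac12(\frac{\mu-r}{\sigma})^2$. The individual has income $A\ge0$ and consumes at rate $c(y)$ when her wealth is $y$. Write
\[
b(y)=c(y)-A-ry .
\]
Throughout, $c$ is Lipschitz and non-decreasing on $[a,\infty)$. We also assume that there is a safe level $w_s\in(a,\infty]$ such that $b>0$ on $[a,w_s)$, with $b(w_s)=0$ if $w_s<\infty$.

A strategy $\pi$ is a process, progressively measurable for the augmented filtration of $B$, with $\int_0^t\pi_s^2\,ds<\infty$ almost surely for all $t$. It gives the amount held in the risky asset, so that
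\[
dW_t=[(\mu-r)\pi_t-b(W_t)]\,dt+\sigma\pi_t\,dB_t,\qquad W_0=w\in(a,w_s).
\]
Ruin occurs at $\tau_a=\inf\{t:W_t\le a\}$. Death occurs at an independent exponential time $\tau$ with rate $\la>0$.

A \emph{criterion} is a pair $(l,\rho)$, in which $l\ge0$ is non-increasing on $(a,\infty)$ and vanishes on $[w_s,\infty)$, and $\rho>0$ satisfies $\la\rho\ge l(a+)$. The last condition, taken from \cite{CY}, removes any incentive to seek ruin. The cost and the value function are
\[
J(w;\pi)=\E\left[\int_0^{\tau\wedge\tau_a}l(W_t)\,dt+\rho\one_{\{\tau_a\le\tau\}}\right],
\qquad V(w)=\inf_\pi J(w;\pi).
\]
Lemma \ref{lem:ruin} below implies that $V(w)>0$. Define the \emph{competitive ratios}
\begin{equation}\label{eq:R}
R(w;\pi)=\sup_{(l,\rho)}\frac{J(w;\pi)}{V(w)},\qquad R(w)=\inf_\pi R(w;\pi).
\end{equation}
The strategy in \eqref{eq:R} may depend on $w$ and on every parameter other than $(l,\rho)$.

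Let $Z=W_{\tau\wedge\tau_a}$. For $a\le d<w_s$, suppressing $w$, put
\[
G^\pi(d)=\PP(Z\le d),\qquad v(d)=\inf_\pi G^\pi(d).
\]
The next lemma uses the decomposition into steps that also underlies \cite{At,BY07,FS}.

\begin{lemma}\label{lem:lines}
We have $R(w;\pi)=\sup_{a\le d<w_s}G^\pi(d)/v(d)$. If $l$ is restricted to non-negative combinations of $\one_{\{y\le d_1\}},\dots,\one_{\{y\le d_k\}}$, with $d_i\in(a,w_s)$, then the supremum in \eqref{eq:R} equals the maximum of $G^\pi(d)/v(d)$ over $d\in\{a,d_1,\dots,d_k\}$.
\end{lemma}

\begin{proof}
Extend $l$ to a non-increasing function on $[a,\infty)$ by $l(a)=\la\rho$. Conditioning on the path of $W$ gives $\la J=\E\,l(Z)$. For $l=\one_{\{y\le d\}}$ and $\rho=1/\la$, we thus have $\la J=G^\pi(d)$ and $\la V=v(d)$.

Conversely, suppose $G^\pi\le Rv$, and let $\tilde Z$ come from any other strategy. Then $\PP(Z\in U)\le R\,\PP(\tilde Z\in U)$ for $U=[a,d]$ with $d<w_s$, and hence for increasing unions of such intervals. Every non-empty set $\{l>s\}$, $s>0$, is such a union. Integrating over $s$ gives $\E\,l(Z)\le R\,\E\,l(\tilde Z)$. For the restricted class, only $\{a\}$ and the sets $[a,d_i]$ occur.
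\end{proof}

The case $d=a$ is the pure ruin criterion, which is the limit of one-step criteria as the height of the step tends to $0$. Thus $R(w;\pi)$ is unchanged if we admit only the one-step criteria solved in \cite{CY}.

\subsection{Verification lemma}\label{sec:verif}

A \emph{test function} is a bounded, convex $F\in C^1[a,\infty)$ that vanishes on $[w_s,\infty)$ and is piecewise $C^2$ on $(a,w_s)$, with $F''>0$ there. At the finitely many break points, $F''$ means the left derivative of $F'$. On $(a,w_s)$, define
\[
\calT F=F+\frac1\la\left(bF'+m\frac{(F')^2}{F''}\right).
\]
We need only the submartingale half of the usual verification argument; compare \cite{BY07,BY10}.

\begin{lemma}\label{lem:verif}
Let $F$ be a test function. Let $f\ge0$ be bounded and measurable, with $f\ge\calT F$ on $(a,w_s)$ and $f(a)\ge F(a)$. Then $F(w)\le\E f(Z)$ for every strategy.
\end{lemma}

\begin{proof}
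Completing the square shows that, for every real $\pi$,
\[
[(\mu-r)\pi-b]F'+\tfrac12\sigma^2\pi^2F''-\la F\ge-\la f
\]
on $(a,w_s)$. The inequality also holds on $[w_s,\infty)$, with $F''=0$. Because $F'$ is absolutely continuous, It\^o's formula applies. It shows that $e^{-\la t}F(W_t)+\int_0^t\la e^{-\la s}f(W_s)\,ds$, stopped at $\tau_a$, is a local submartingale. This process is bounded, so we may take expectations and let $t\to\infty$.
\end{proof}

\section{Properties of the competitive ratio}\label{sec:general}

This section treats general consumption functions. Let $\beta_1>1$ and $\beta_2<0$ be the roots of $m\beta^2-(r-\la+m)\beta-\la=0$, and set
\[
p=\frac{\beta_1}{\beta_1-1}>1,\qquad q=p-1 .
\]
Then $rp-\la=mp/q$, and $p-2$ has the same sign as $\la+2m-2r$. Define
\begin{equation}\label{eq:N}
N=\max_{a\le d\le w}\left(1+\frac{r(d-a)}{b(d)}\right),\qquad
\omega(N)=
\begin{cases}
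N,&p>2,\\
N/\ln^2(2N),&p=2,\\
N^{p-1},&p<2.
\end{cases}
\end{equation}
The quotient $(d-a)/b(d)$ is the time it would take to fall from $d$ to ruin at the rate $b(d)$. We write $\lesssim$ and $\asymp$ for bounds whose constants depend only on $r$, $m$, and $\la$.

\begin{theorem}\label{thm:general}
For every consumption function as in Section \ref{sec:problem} and every $w\in(a,w_s)$,
\[
\omega(N)\lesssim R(w)\le R(w;\pi^0)\le C_0N,\qquad C_0=pe\left(1+\frac m\la\right),
\]
in which $\pi^0$ minimizes the probability of lifetime ruin. In particular, if $\la+2m>2r$, then $R(w)\asymp R(w;\pi^0)\asymp N$.
\end{theorem}

We prepare for the proof with three lemmas. The first constructs the minimum probability of ruin and shows that its $p$th root is convex. That $\pi^0$ does not depend on the ruin level is due to \cite{BY07}, where existence of a smooth solution is assumed.

\begin{lemma}\label{lem:ruin}
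There is $h\in C^1[a,w_s)$, with bounded derivative, such that
\begin{equation}\label{eq:h}
h'=-1+\frac{mh}{b-\la h},\qquad \frac b{rp}\le h<\frac b\la .
\end{equation}
Define $\psi(y)=\exp(-\int_a^y ds/h(s))$ and $\pi^0=2(b-\la h)/(\mu-r)$ on $[a,w_s)$, and set both to $0$ on $[w_s,\infty)$. Then $\psi$ is a test function, $\calT\psi=0$, and $\psi^{1/p}$ is convex. Under the feedback $\pi^0$, wealth started at $y\ge d$ reaches $d\in[a,w_s)$ before death with probability $\psi(y)/\psi(d)$. Moreover, $v(a)=\psi(w)$.
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of $b$, so that $-r\le b'\le L$ almost everywhere. The function $\varphi(s)=-1+ms/(1-\la s)$ increases from $-1/p$ to $\infty$ on $[1/(rp),1/\la)$. Choose $\theta$ in that interval with $\varphi(\theta)\ge\theta L$. Let $\bar\varphi$ equal $\varphi$ on $[1/(rp),\theta]$, extended continuously by constants.

Take $y_j\uparrow w_s$, and solve $h_j'=\bar\varphi(h_j/b)$ backward on $[a,y_j]$ from $h_j(y_j)=b(y_j)/(rp)$. Wherever $h_j<b/(rp)$, we have $(h_j-b/(rp))'\le0$. Wherever $h_j>\theta b$, we have $(h_j-\theta b)'\ge0$. Either violation would therefore persist up to $y_j$, which is impossible. Hence $b/(rp)\le h_j\le\theta b$. The Arzel\`a--Ascoli theorem now yields a solution of \eqref{eq:h} with $-1/p\le h'\le\varphi(\theta)$.

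Differentiation gives
\[
\psi'=-\frac\psi h,\qquad \psi''=\frac{m\psi}{h(b-\la h)}>0,\qquad
(\psi^{1/p})''=\frac{1+ph'}{(ph)^2}\,\psi^{1/p}\ge0 .
\]
Thus $\calT\psi=0$ and $\pi^0=-\frac{\mu-r}{\sigma^2}\psi'/\psi''$. Because $b$ is Lipschitz and vanishes at a finite $w_s$, we have $\int_a^{w_s}ds/b(s)=\infty$, so $\psi(w_s-)=0$. The convex, decreasing function $\psi^{1/p}$ has a bounded derivative, so $\psi'(w_s-)=0$ as well. Hence $\psi$ is a test function.

The feedback $\pi^0$ is Lipschitz and so defines a strategy. Under it, $e^{-\la t}\psi(W_t)$ is a bounded martingale until $W$ reaches $d$, which gives the hitting probability. Lemma \ref{lem:verif} with $f=\one_{\{a\}}$ then gives $v(a)=\psi(w)$.
\end{proof}

Given a reference level $w_0\in(a,w_s)$, we measure wealth downward from it by
\begin{equation}\label{eq:coord}
x(y)=1+\frac{w_0-y}{p\,h(w_0)},\qquad n=n(w_0)=x(a),\qquad \xi=x(Z).
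\end{equation}
By \eqref{eq:h} and $\la<rp$,
\begin{equation}\label{eq:nN}
\frac\la{rp}\,N\le\max_{a<w_0\le w}n(w_0)\le N .
\end{equation}

We also use the standard fact that a large position imitates a fair bet. A \emph{gamble on $(y_1,y_2)$}, started at a point $y$ of this bounded interval, holds $\pi=\Gamma$ until the exit time $T$. The drift is $O(\Gamma)$, so It\^o's formula for $(W-y)^2$ gives $\E T=O(\Gamma^{-2})$, and then $\E W_T-y=O(\Gamma^{-1})$. As $\Gamma\to\infty$, the probability of dying during the gamble tends to $0$, and the probability of leaving at $y_1$ tends to $(y_2-y)/(y_2-y_1)$.

The second lemma bounds the cost of an individual who knows her poverty line.

\begin{lemma}\label{lem:v}
If $a\le d\le w_0\le w$ and $w_0>a$, then
\[
v(d)\le\frac{\psi(w)}{\psi(d)+(d-a)|\psi'(d)|}\le\frac{\psi(w)}{\psi(w_0)}\cdot\frac{x(d)^{-q}}{n}.
\]
\end{lemma}

\begin{proof}
The first inequality is an equality for $d=a$. For $d>a$ and small $\delta>0$, follow $\pi^0$ until wealth reaches $d$, then gamble on $(a,d+\delta)$, and repeat after each win. This defines a strategy, because the successive cycles are independent copies of one cycle of positive length. Let $Q$ be the probability of $\{Z\le d\}$ when starting from $d$. That event requires death or ruin during a gamble, so as $\Gamma\to\infty$,
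\[
Q=\frac{\delta}{d+\delta-a}+\frac{d-a}{d+\delta-a}\cdot\frac{\psi(d+\delta)}{\psi(d)}\,Q+o(1).
\]
Solve for $Q$, let $\Gamma\to\infty$, and then let $\delta\downarrow0$. Since $v(d)\le Q\psi(w)/\psi(d)$, the first inequality follows.

Next, regard $\phi=(\psi/\psi(w_0))^{1/p}$ as a function of $x$. It is convex with $\phi(1)=\phi'(1)=1$, so $\phi\ge x$ and $\phi'\ge1$ on $[1,n]$. At $x=x(d)$,
\[
\frac{\psi(d)+(d-a)|\psi'(d)|}{\psi(w_0)}=\phi^p+p(n-x)\phi^q\phi'\ge x^q\,[x+p(n-x)]\ge nx^q. \qedhere
\]
\end{proof}

The third lemma gives a family of constraints that every strategy must satisfy.

\begin{lemma}\label{lem:test}
Let $w_0\in(a,w_s)$, and let $g\in C^2[1,n]$ satisfy $g(1)=1$, $g'(1)=p$, and $g''>0$. Let $f\in C^1[1,n]$ satisfy $f\ge g+\frac m\la(g')^2/g''$. Then, for every strategy,
\begin{equation}\label{eq:test}
f(1)\PP(\xi\ge1)+\int_1^nf'(x)\PP(\xi\ge x)\,dx\ \ge\
\begin{cases}
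\psi(w)/\psi(w_0),&w\ge w_0,\\
g(x(w)),&w\le w_0 .
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $F(y)=\psi(y)/\psi(w_0)$ for $y\ge w_0$ and $F(y)=g(x(y))$ for $y\le w_0$. The values and slopes agree at $w_0$, so $F$ is a test function. Above $w_0$, $\calT F=0$. On $(a,w_0]$, we have $bF'\le0$ and $(F')^2/F''=(g')^2/g''$, so $\calT F(y)\le f(x(y))$. Also, $F(a)\le f(n)$. Lemma \ref{lem:verif} gives $F(w)\le\E[f(\xi);\,\xi\ge1]$, and this expectation is the left side of \eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We begin with the upper bound. Let $a<d\le w$, and apply Lemma \ref{lem:test} with $w_0=d$ and $g'(x)=pe^{(x-1)/n}$. Both $g$ and $(g')^2/g''$ are at most $pen$, so we may take $f\equiv C_0n$. Therefore,
\[
G^{\pi^0}(d)\le\frac{\psi(w)}{\psi(d)}\le C_0\,n(d)\,v(d)\le C_0Nv(d).
\]
For $d>w$, it follows that $G^{\pi^0}(d)\le1\le C_0Nv(w)\le C_0Nv(d)$. For $d=a$, we have $G^{\pi^0}(a)=v(a)$. Now apply Lemma \ref{lem:lines}.

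For the lower bound, choose $w_0\le w$ to attain the maximum in \eqref{eq:nN}. Put $I(x)=\int_x^{2n}s^{-p/2}\,ds$ and $I_1=I(1)$, and define
\begin{equation}\label{eq:gf}
g(x)=1+\int_1^x\frac{pI_1}{I(s)}\,ds,\qquad f(x)=g(x)+\frac{mp}{\la}\,I_1x^{p/2}.
\end{equation}
Then $(g')^2/g''=pI_1x^{p/2}$, so Lemma \ref{lem:test} applies. For $1\le x\le n$, we have $I(x)\ge x(2x)^{-p/2}$. Hence $0<f'(x)\lesssim I_1x^{p/2-1}$ and $f(1)\lesssim I_1^2$. By Lemmas \ref{lem:lines} and \ref{lem:v}, every strategy satisfies
\[
\PP(\xi\ge x)\le R(w;\pi)\,\frac{\psi(w)}{\psi(w_0)}\cdot\frac{x^{1-p}}{n},\qquad 1\le x\le n .
\]
Insert this bound in \eqref{eq:test} and cancel $\psi(w)/\psi(w_0)$ to obtain
\[
1\lesssim\frac{R(w;\pi)}{n}\left(I_1^2+I_1\int_1^nx^{-p/2}\,dx\right)\le\frac{2I_1^2}{n}\,R(w;\pi).
\]
By \eqref{eq:nN},
\[
R(w)\gtrsim N\left(\int_1^{2N}s^{-p/2}\,ds\right)^{-2}\gtrsim\omega(N). \qedhere
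\]
\end{proof}

\begin{corollary}\label{cor:bounded}
If $w_s=\infty$ and $\liminf_{y\to\infty}c(y)/y>r$, then $\sup_wR(w;\pi^0)<\infty$. Otherwise, $R(w)\to\infty$ as $w\uparrow w_s$.
\end{corollary}

\begin{proof}
The quantity $N$ in \eqref{eq:N} is non-decreasing in $w$, and it is bounded exactly under the stated condition. Also, $\omega(N)\to\infty$ as $N\to\infty$.
\end{proof}

\section{Two consumption functions}\label{sec:special}

We now turn to the two consumption functions studied in \cite{CY}. They lie on opposite sides of Corollary \ref{cor:bounded}.

\subsection{Constant rate of consumption}

Let $c$ be constant, with $w_s=(c-A)/r>a$. Then $h(y)=(w_s-y)/p$. Unless we say otherwise, we take $w_0=w$ in \eqref{eq:coord}, so that
\[
x(y)=\frac{w_s-y}{w_s-w},\qquad n=N=\frac{w_s-a}{w_s-w},\qquad \psi(w)=N^{-p}.
\]
Thus $N$ is large when the individual is nearly safe or the ruin level is very low. With $u_t=\sigma\pi_t/(w_s-w)$, the process $X=x(W)$ satisfies
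\[
dX_t=(rX_t-\sqrt{2m}\,u_t)\,dt-u_t\,dB_t,\qquad X_0=1 .
\]
Ruin occurs at $X=N$. Every strategy that we construct stops investing if $X$ reaches $0$. We describe gambles in this coordinate, and we write $\hat v(z)=v(d)$ when $z=x(d)\in(0,N]$.

We use the known solution for one poverty line with $l=\la\rho$; see \cite[Section 4.1]{CY} or \cite[Section 2.3]{BY10}. For $1\le z<N$, it states that $\hat v(z)=\zeta^{1-\beta_2}z^{-q}/N$, in which $\zeta\in(0,1)$ is the unique solution of
\[
\beta_1(1-\beta_2)\zeta^{\beta_1-\beta_2}=-\beta_2(\beta_1-1)+(\beta_1-\beta_2)\frac zN\,\zeta^{1-\beta_2}.
\]
Write $\chi(z/N)=\zeta^{1-\beta_2}$ and $\chi(1)=1$. The last term of the equation is positive and vanishes as $z/N\to0$. Hence, for $1\le z\le N$,
\begin{equation}\label{eq:chi}
\hat v(z)=\frac{\chi(z/N)}{Nz^q},\qquad \eta\le\chi\le1,\qquad
\chi(0+)=\eta:=\left(\frac{-\beta_2(\beta_1-1)}{\beta_1(1-\beta_2)}\right)^{\frac{1-\beta_2}{\beta_1-\beta_2}}.
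\end{equation}
A single gamble on $(0,N)$ has $\PP(\xi>0)\to1/N$ as $\Gamma\to\infty$. Since $\hat v$ is non-increasing,
\begin{equation}\label{eq:high}
\eta/N\le\hat v(z)\le1/N,\qquad 0<z\le1 .
\end{equation}

\subsubsection{All poverty functions}

The next theorem shows that the lower bound of Theorem \ref{thm:general} is attained, up to a constant, for all values of $r$, $m$, and $\la$.

\begin{theorem}\label{thm:const}
Under constant consumption, $R(w)\asymp\omega(N)$ and $R(w;\pi^0)\asymp N$. If $\la+2m=2r$, then
\begin{equation}\label{eq:critical}
\lim_{N\to\infty}\frac{\ln^2N}{N}\,R(w)=\frac\la m\left(\frac{4r}\la\right)^{r/(r+m)} .
\end{equation}
\end{theorem}

\begin{proof}
Under $\pi^0$, $X$ is a geometric Brownian motion stopped at $N$. Thus $\PP(\xi\ge1)$ is at least the probability that the unstopped process exceeds $1$ at time $\tau$, which is a positive constant. By \eqref{eq:high} and Theorem \ref{thm:general}, $R(w;\pi^0)\asymp N$.

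Because $\hat v\ge N^{-p}$, the single gamble on $(0,N)$ gives $R(w)\le N^{p-1}$. Together with Theorem \ref{thm:general}, this proves $R(w)\asymp\omega(N)$ for $p\ne2$.

Now let $p=2$. Theorem \ref{thm:general} covers bounded $N$, so it remains to prove \eqref{eq:critical}. Here $\beta_1=2$, $-\beta_2=\la/(2m)$, and $1-\beta_2=r/m$. Thus $\eta=(\la/(4r))^{r/(r+m)}$, and the right side of \eqref{eq:critical} is $\la/(m\eta)$.

\smallskip
\emph{Lower bound.} Fix $x_0>1$. In this step only, take $w_0=w_s-(w_s-w)/x_0$ in \eqref{eq:coord}. Then $x(w)=x_0$ and $n=x_0N$. By \eqref{eq:chi} and \eqref{eq:high},
\[
\PP(\xi\ge x)\le R(w;\pi)\,\frac{x_0}{N}\cdot\frac{\bar\chi(x)}{x},\qquad 1\le x\le n,
\]
in which $\bar\chi=1$ on $[1,x_0)$ and $\bar\chi(x)=\chi(x/n)$ on $[x_0,n]$. As $N\to\infty$, we have $\int_1^n\bar\chi(x)\,dx/x=(\eta+o(1))\ln N$.

Use $g$ and $f$ from \eqref{eq:gf}. Now $I_1=\ln(2n)$, $g'(x)=2I_1/\ln(2n/x)$, and $f'=g'+2mI_1/\la$. Moreover, $g(x_0)\ge2x_0-1$ and $\int_1^ng'(x)\,dx/x=2I_1\ln(I_1/\ln2)$. Since $\bar\chi\le1$, inequality \eqref{eq:test} gives
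\[
2x_0-1\le R(w)\,\frac{x_0}N\left[1+\frac{2m}\la I_1+2I_1\ln\frac{I_1}{\ln2}+\frac{2m}\la I_1(\eta+o(1))\ln N\right].
\]
The bracket is $(2m\eta/\la+o(1))\ln^2N$. Therefore,
\[
\liminf_{N\to\infty}\frac{\ln^2N}{N}\,R(w)\ge\left(1-\frac1{2x_0}\right)\frac\la{m\eta},
\]
and we let $x_0\to\infty$.

\smallskip
\emph{Upper bound.} Return to $w_0=w$, and fix $\alpha\in(0,1)$. Put $S(x)=\ln(eN/x)$ and $S_1=S(1)$. Until $X$ leaves $(0,N)$, use the positive Lipschitz feedback
\begin{equation}\label{eq:log}
u(x)=
\begin{cases}
\alpha\sqrt{2m}\;xS(x),&1\le x\le N,\\
u(1)+\Gamma(1-x),&0\le x<1 .
\end{cases}
\end{equation}
Let $s$ be the scale function with $s(0)=0$ and
\[
s'(x)=\exp\int_1^x\frac{2(\sqrt{2m}\,u(y)-ry)}{u(y)^2}\,dy .
\]
By the standard formulas for a diffusion on an interval \cite[Section 5.5]{KS}, $X$ exits at $N$ with probability $s(1)/s(N)$, and its expected occupation density before exit is
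\[
\frac{s(1\wedge x)\,[s(N)-s(1\vee x)]}{s(N)}\cdot\frac2{u(x)^2s'(x)}\le\frac{2s(1)}{u(x)^2s'(x)}.
\]
Consequently, for $0<z\le N$,
\begin{equation}\label{eq:green}
\PP(\xi\ge z)\le s(1)\left[\la\int_z^N\frac{2\,dx}{u(x)^2s'(x)}+\frac1{s(N)}\right].
\end{equation}
As $\Gamma\to\infty$, both $\int_0^1u^{-1}dx$ and $\int_0^1u^{-2}dx$ tend to $0$. Hence $s'\to1$ uniformly on $[0,1]$, $s(1)\to1$, and the part of the integral in \eqref{eq:green} that lies in $(0,1)$ tends to $0$.

On $[1,N]$, with $\vartheta=r/(m\alpha^2)$, integration gives
\[
s'=\left(\frac{S_1}S\right)^{2/\alpha}e^{-\vartheta(1/S-1/S_1)},\qquad
\frac2{u^2s'}=\frac1{m\alpha^2S_1^2x^2}\left\{\left(\frac S{S_1}\right)^{2/\alpha-2}e^{\vartheta(1/S-1/S_1)}\right\}.
\]
The logarithm of the factor in braces is convex in $\ln S$ and vanishes at $S=S_1$. Because $\alpha<1$, it is negative at $S=1$ when $N$ is large. For such $N$, the factor is at most $1$ throughout $[1,N]$. Also, $S<2$ on $[N/2,N]$, so $s(N)\ge\frac N2(S_1/2)^{2/\alpha}e^{-\vartheta}$.

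By \eqref{eq:chi} and \eqref{eq:high}, $\hat v(z)\ge\eta/(N(z\vee1))$. Divide \eqref{eq:green} by this bound, take the supremum over $z$, and let $\Gamma\to\infty$. For large $N$, we obtain
\[
R(w)\le\frac N\eta\left[\frac\la{m\alpha^2S_1^2}+2e^{\vartheta}\left(\frac2{S_1}\right)^{2/\alpha}\right].
\]
The second term in the bracket is $o(S_1^{-2})$. Let $N\to\infty$ and then $\alpha\uparrow1$.
\end{proof}

\begin{remark}
Ignoring poverty loses a factor of order $N$, and staking everything on one gamble loses a factor $N^{p-1}$. When $p\ne2$, no strategy improves on the better of these two by more than a constant. When they tie, the strategy \eqref{eq:log} improves on both by a factor of order $\ln^2N$. Below the initial wealth, it multiplies $\pi^0(y)$ by $\alpha\big(1+\ln\frac{w_s-a}{w_s-y}\big)$.
\end{remark}

\subsubsection{Finitely many poverty lines}

Suppose that the advisor is told $k\ge1$ poverty lines $d_1,\dots,d_k\in(a,w_s)$. He knows that $l$ is a non-negative combination of the functions $\one_{\{y\le d_i\}}$, but he knows neither the weights nor $\rho$. His strategy may depend on the lines. Let $R_k(w)$ be the supremum, over all choices of the lines, of his least competitive ratio.

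\begin{theorem}\label{thm:k}
Under constant consumption, let $\varepsilon_k=1/(1+q+\dots+q^k)$. Then
\[
\frac{N^{1-\varepsilon_k}}{e^k\,[1+kp(1+m/\la)]}\le R_k(w)\le\frac{N^{1-\varepsilon_k}}{\eta}.
\]
\end{theorem}

\begin{proof}
Put $D=N^{\varepsilon_k}$, $K_0=1$, and $K_{i+1}=DK_i^q$.\footnote{Grids with a recursion of this form also occur in batched bandit problems \cite{PRCS}.} Then $K_0<K_1<\dots<K_{k+1}=N$ and $K_k^q=N/D$.

\smallskip
\emph{Lower bound.} Place the lines at $x=K_0,\dots,K_{k-1}$. Define a $C^1$ function $g$ by
\[
g=(x^+)^p\ \text{ for }x\le1,\qquad
g''=\frac{g'}{K_{i+1}}\ \text{ on }[K_i,K_{i+1}),\ i<k,\qquad
g=g_1x^p+g_0\ \text{ on }[K_k,N],
\]
in which the constants $g_0$ and $g_1$ match value and slope at $K_k$. Then $F(y)=g(x(y))$ is a test function. On $[1,K_k]$, we have $g'\le pe^k$ and $g\le pe^kx$. Hence $g_1\le e^kK_k^{-q}$ and $g_0\le pe^kK_k$.

Let $C=pe^k(1+m/\la)$. As in Lemma \ref{lem:test}, $\calT F\le CK_{i+1}$ on $[K_i,K_{i+1})$ for $i<k$. Since $x^p$ is a multiple of $\psi$, we have $\calT F=0$ on $(0,1)$ and $\calT F=g_0$ on $[K_k,N)$. Lemma \ref{lem:verif} therefore gives
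\[
1\le C\sum_{i=0}^{k-1}K_{i+1}\PP(\xi\ge K_i)+g_1N^p\,\PP(\xi=N).
\]
A strategy with ratio $R$ for these lines has $\PP(\xi\ge K_i)\le RK_i^{-q}/N$ and $\PP(\xi=N)\le RN^{-p}$. Thus $1\le R\,(kC+e^k)D/N$, as claimed.

\smallskip
\emph{Upper bound.} First suppose that the lines are at $1\le z_1\le\dots\le z_k<N$. Let $\calG=\bigcup_{i=1}^k[z_i,K_i)$, in which an interval is empty if $z_i\ge K_i$. The individual follows $\pi^0$, with one exception. When $X$ first reaches the left end of a component $[x_1,x_2)$ of $\calG$, she gambles on $(0,x_2)$. Put
\[
M(x)=\exp\left(q\int_{\calG\cap[1,x]}\frac{ds}s\right).
\]
The probability of passing alive from $x_1$ to $x_2$ is $(x_1/x_2)^p$ under $\pi^0$, and it tends to $x_1/x_2$ in a gamble. So, as $\Gamma\to\infty$, the probability of reaching a point $x\in[1,N]\setminus\calG$ alive tends to $x^{-p}M(x)$. This expression decreases on $[1,N]$.

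Let $z_i^+$ be the least point of $[z_i,N]\setminus\calG$. Then $z_i^+\ge t_i:=z_i\vee K_i$. Unless she dies during a gamble, the event $\{\xi\ge z_i\}$ requires her to reach $z_i^+$ alive. Moreover, $\calG\cap[1,z_i)\subset[1,K_{i-1})$, so $M(z_i)\le K_{i-1}^q$. Therefore,
\[
\limsup_{\Gamma\to\infty}\PP(\xi\ge z_i)\le\frac{M(t_i)}{t_i^p}=\frac{M(z_i)}{z_i^q\,t_i}\le\frac{K_{i-1}^q}{z_i^qK_i}=\frac1{Dz_i^q}.
\]
Similarly, the limiting probability of ruin is at most $K_k^qN^{-p}=1/(DN^q)$. By \eqref{eq:chi} and Lemma \ref{lem:lines}, the limiting ratio is at most $N/(\eta D)$.

If some lines lie in $(0,1)$, move them to $1$ and use the same construction. The first gamble then starts at time $0$, so our bound on $\PP(\xi\ge1)$ also holds for $\PP(\xi>0)$. By \eqref{eq:high}, the ratio for the original lines obeys the same bound.
\end{proof}

\begin{remark}
For $k=1$, the exponent is $1/\beta_1$, and the lower bound comes from the line $d=w$. For $p=2$, the exponent is $k/(k+1)$. As $k\to\infty$, it increases to $\min(1,p-1)$, in agreement with Theorem \ref{thm:const}.
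\end{remark}

\subsection{Proportional rate of consumption}

Let $c(y)=\kappa y$, with $\kappa>r$ and $a>A/(\kappa-r)$, so that $w_s=\infty$. After translating wealth by $A/(\kappa-r)$, we may assume that $A=0$ and $a>0$. Let $\gam_1\in(0,1)$ and $\gam_2<0$ be the roots of $m\gam^2-(r-\kappa-\la+m)\gam-\la=0$. Put $\Delta=\gam_1-\gam_2$ and $\nu=\gam_1/(1-\gam_1)$. Then
\begin{equation}\label{eq:roots}
\la=-m\gam_1\gam_2,\qquad \kappa-r=m(1-\gam_1)(1-\gam_2).
\end{equation}
By \cite{Yo}, $\psi(y)=(a/y)^\nu$ and $\pi^0(y)=\frac{\mu-r}{\sigma^2}(1-\gam_1)y$.

We use the solution in \cite[Section 4.2]{CY} with $l=\la\rho$, which takes the following form.\footnote{In the notation there, $t=z(w)/z_d$ and $\bar t=z_a/z_d$.} For each $d>a$, there are $\bar t>1$ and $\theta\in(0,1)$ such that, for $a\le w\le d$,
\begin{equation}\label{eq:vprop}
v(d)=1-\frac{\gam_1(1-\gam_2)}\Delta\,t^{\gam_2}\left(1-(t/\bar t)^\Delta\right),\qquad
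\frac wd=\theta t^{\gam_1-1}+(1-\theta)t^{\gam_2-1}.
\end{equation}
Here $t\in[1,\bar t]$, and $t=\bar t$ corresponds to $w=a$. For $w\ge d$, $v(d)=\Phi(d)(d/w)^\nu$, in which $\Phi(d)$ is the value of $v(d)$ in \eqref{eq:vprop} at $t=1$.

\begin{theorem}\label{thm:prop}
Under proportional consumption with $\kappa>r$ and $a>A/(\kappa-r)$,
\[
R(w;\pi^0)\le\frac1{1-\gam_1}\quad\text{for all }w>a,\qquad\text{and}\qquad
\lim_{w\to\infty}R(w)=\frac1{1-\gam_1}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} The line $d=a$ has ratio $1$, so fix $d>a$. Put $s=(d/w)^{1/(1-\gam_1)}$ and $\bar s=(d/a)^{1/(1-\gam_1)}$. Under $\pi^0$, wealth is a geometric Brownian motion. By \eqref{eq:roots}, $s^{\gam_1}$ and $s^{\gam_2}$, as functions of $w$, are eigenfunctions of its generator with eigenvalue $\la$. The Feynman--Kac equation for $G^{\pi^0}(d)$, with value $1$ at $w=a$, thus has the bounded $C^1$ solution
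\[
G^{\pi^0}(d)=1-\frac{\gam_1}\Delta\,s^{\gam_2}\left(1-(s/\bar s)^\Delta\right),\qquad a\le w\le d,
\]
continued as a multiple of $(d/w)^\nu$ for $w\ge d$. Since $v(d)$ is also such a multiple for $w\ge d$, it suffices to treat $y:=w/d\le1$.

By \eqref{eq:vprop}, $(t/s)^{1-\gam_1}=\theta+(1-\theta)t^{-\Delta}$, which decreases in $t$. Hence $t/\bar t\ge s/\bar s$. Also, $t^{\gam_2-1}\le y$, so $t^{\gam_2}\le y^{-\gam_2/(1-\gam_2)}$. These two inequalities give
\[
v(d)-(1-\gam_1)G^{\pi^0}(d)\ge\gam_1-\frac{\gam_1}\Delta\left(1-(s/\bar s)^\Delta\right)H(y),
\]
in which
\[
H(y)=(1-\gam_2)\,y^{-\gam_2/(1-\gam_2)}-(1-\gam_1)\,y^{-\gam_2/(1-\gam_1)} .
\]
On $(0,1]$, $yH'(y)=-\gam_2\big(y^{-\gam_2/(1-\gam_2)}-y^{-\gam_2/(1-\gam_1)}\big)\ge0$. Thus $H\le H(1)=\Delta$, and $v(d)\ge(1-\gam_1)G^{\pi^0}(d)$. Lemma \ref{lem:lines} gives the first assertion.

\smallskip
\emph{Lower bound.} Because $\bar t^{\,\gam_2-1}\le a/d$, we have $\bar t\to\infty$ as $d\to\infty$. Therefore,
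\[
\Phi(d)\to\Phi_\infty:=-\gam_2(1-\gam_1)/\Delta .
\]
Fix $j\in(0,\nu)$. The test function $F(y)=y^{-j}$ satisfies $\calT F=\epsilon(j)F$, with
\[
\epsilon(j)=1-\frac{(\kappa-r)j}\la+\frac{mj}{\la(j+1)} .
\]
The function $\epsilon$ is concave, with $\epsilon(0)=1$ and $\epsilon(\nu)=0$, so $\epsilon(j)>0$. Apply Lemma \ref{lem:verif} with $f=\epsilon(j)F+a^{-j}\one_{\{a\}}$, and then Lemma \ref{lem:lines}, to obtain
\[
w^{-j}\le R(w)\left[\epsilon(j)\int_a^\infty jy^{-j-1}v(y)\,dy+a^{-j}(a/w)^\nu\right].
\]
Multiply by $w^j$, substitute $y=wz$, and use $v\le1$ for $z>1$:
\[
1\le R(w)\left[\epsilon(j)\left(1+\int_{a/w}^1jz^{\nu-j-1}\Phi(wz)\,dz\right)+(a/w)^{\nu-j}\right].
\]
By dominated convergence, the bracket tends to $\epsilon(j)\big(1+j\Phi_\infty/(\nu-j)\big)$ as $w\to\infty$. As $j\uparrow\nu$, this limit tends to $-\epsilon'(\nu)\nu\Phi_\infty$. By \eqref{eq:roots}, $-\epsilon'(\nu)=m(1-\gam_1)\Delta/\la$, and so $-\epsilon'(\nu)\nu\Phi_\infty=1-\gam_1$. Hence $\liminf_{w\to\infty}R(w)\ge1/(1-\gam_1)$.
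\end{proof}

\begin{remark}
With $A=0$, the constant $1/(1-\gam_1)$ is the ratio of the log-optimal position $\frac{\mu-r}{\sigma^2}y$ to $\pi^0(y)$. For $r=0.02$, $\mu=0.06$, $\sigma=0.2$, $\la=0.04$, and $\kappa=0.05$, it is about $2.76$. With the same market and hazard rate but constant consumption, $\la+2m>2r$, so every strategy loses a factor of order at least $N$.
\end{remark}

\section{Conclusions}\label{sec:end}

Cohen and Young \cite{CY} show, in the cases they solve, that an individual above her poverty line can invest optimally without knowing her penalties. We have measured how far this can be extended to a lifetime plan. Under proportional consumption, one plan serves every criterion within the factor $1/(1-\gam_1)$, and no smaller factor works for all initial wealth levels. When the safe level is finite, no bounded factor works for all of them. For constant consumption we found the exact order of the loss. The ruin-minimizing strategy achieves that order if and only if $\la+2m>2r$.

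These are relative guarantees, and they are largest in situations where the minimum cost is small. We have not found the leading constants in Theorem \ref{thm:const} for $p\ne2$, or the best dependence on $k$ of the constants in Theorem \ref{thm:k}. When $\la+2m\le2r$ and consumption is neither constant nor proportional, Theorem \ref{thm:general} decides whether $R$ is bounded but leaves its order between $\omega(N)$ and $N$.

\end{document}
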